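# A short proof of the smooth minimization reformulation of the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng proved that the squared norm of the Fischer-Burmeister function associated with a product of second-order cones is continuously differentiable. They also proved that, under column monotonicity, each stationary point of the resulting unconstrained problem solves the second-order cone complementarity problem. We give a short, self-contained proof of these results, including the gradient formulas. The spectral values of $x^2+y^2$ are squared lengths of two explicit vectors. This expresses the merit function through the smooth map $p\mapsto\|p\|p$, so no estimate near the boundary of the cone is needed. The result on stationary points then follows from one inequality, which has to be checked only on an open dense set. The known Lipschitz continuity of the gradient takes a few more lines.

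**Key words.** Second-order cone – Complementarity – Fischer-Burmeister function – Merit function – Smoothness – Stationary point

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}\subseteq\mathbb R^n$, where $n_1,\dots,n_N\ge1$ and
$$\mathcal K^m:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\},\qquad \mathcal K^1:=\mathbb R_+ .$$
Given differentiable mappings $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ such that $x=F(\zeta)$ and $y=G(\zeta)$ satisfy
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0. \tag{1}$$
The nonlinear complementarity problem (NCP) and the optimality conditions of convex second-order cone programs are both of this form.

One way to attack SOCCP is to minimize
$$f(\zeta):=\psi(F(\zeta),G(\zeta)), \tag{2}$$
where $\psi$ is a *merit function*, that is, a nonnegative function whose zeros are the solutions of (1). For $x,y\in\mathbb R\times\mathbb R^{m-1}$, define the Jordan product and the Fischer-Burmeister (FB) function by
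$$x\cdot y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2),\qquad \phi(x,y):=(x^2+y^2)^{1/2}-x-y .$$
Here $x^2=x\cdot x$, and the square root is taken in $\mathcal K^m$. Writing $x^{(i)},y^{(i)}\in\mathbb R^{n_i}$ for the blocks of $x,y\in\mathbb R^n$, we study the merit functions
$$\psi_{\rm FB}(x,y):=\frac12\sum_{i=1}^N\|\phi(x^{(i)},y^{(i)})\|^2,\qquad \psi_{\rm YF}(x,y):=\psi_0(\langle x,y\rangle)+\psi_{\rm FB}(x,y). \tag{3}$$
Throughout, $\psi_0:\mathbb R\to[0,\infty)$ is smooth (continuously differentiable), with $\psi_0(t)=0$ for $t\le0$ and $\psi_0'(t)>0$ for $t>0$.

The scalar FB function appears in [6], and its use as a merit function for NCP is analyzed in [4, 8]. Semidefinite versions are treated in [13, 14], the latter being the source of $\psi_{\rm YF}$ in that setting. Fukushima, Luo and Tseng [7] carried $\phi$ over to second-order cones. Chen and Tseng [3] then proved that both functions in (3) are smooth. They also proved that every stationary point of (2) solves SOCCP if $\nabla F,-\nabla G$ are column monotone, meaning that for all $\zeta,u,v\in\mathbb R^n$,
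$$\nabla F(\zeta)u-\nabla G(\zeta)v=0\quad\Longrightarrow\quad\langle u,v\rangle\ge0. \tag{4}$$
Lipschitz continuity of the gradient of the FB merit function was established for the semidefinite cone in [12], for second-order cones in [2], and for symmetric cones in [9, 11]. The result on stationary points was extended to symmetric cones in [10]. A survey is given in [1].

The obstacle to smoothness is that the square root is not differentiable on the boundary of the cone. In [3], differentiability at such points is proved by a Taylor expansion. Continuity of the gradient is proved separately, by estimating the blocks of a product of two matrices, one of which becomes unbounded. The proofs of Lipschitz continuity known to us perturb the square root and bound second derivatives uniformly in the perturbation.

In this paper we replace these estimates by an identity. For a single cone, we show in Lemma 2 that
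$$\psi_{\rm FB}(x,y)=\|x\|^2+\|y\|^2+\langle x,y\rangle-\tfrac12\big\langle(\omega,\omega),\ \|p_+\|p_++\|p_-\|p_-\big\rangle,$$
where $\omega$ is a unit vector along $x_1x_2+y_1y_2$ and $p_\pm=(x_1\omega\pm x_2,\ y_1\omega\pm y_2)$. The troublesome points are those with $p_-=0$. There the square root enters only through the map $p\mapsto\|p\|p$, which is smooth. Smoothness of $\psi_{\rm FB}$ follows at once (Proposition 1). Having it first, we obtain the gradient at boundary points (Proposition 2) and the inequality governing stationary points (Lemma 5) by continuity. Propositions 1–3 below contain Propositions 1–4 of [3] under the same hypotheses. The only outside facts used are calculus and the standard description of the square root in Property 1(a).

Several ingredients come from earlier work. The splitting of $\langle(x^2+y^2)^{1/2},x+y\rangle$ into two spectral terms is [3, (24)], and our identity (5) is the equality behind the inequality of [3, Lemma 3]. Lemmas 1 and 4 are due to [7, Propositions 2.1 and 3.4], and we include short proofs. The completion of the square in Lemma 5 and the deduction of Proposition 3 follow [3, Section 4]. What we have not seen elsewhere is the displayed representation, the proof of smoothness based on it, and the quantitative inequality (11), which removes the boundary case from the analysis of stationary points.

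We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\nabla F$ for the transposed Jacobian of $F$.

## 2. Jordan product and square roots

In this section we work with one cone $\mathcal K^n$. For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$ we have
$$x^2=(\|x\|^2,\ 2x_1x_2),\qquad x\cdot y=L_xy,\qquad\text{where } L_x:=\begin{bmatrix}x_1&x_2^T\\x_2&x_1I\end{bmatrix}=L_x^T .$$

We assume $n\ge2$ in all proofs. The case $n=1$ follows by identifying $s\in\mathbb R$ with $(s,0)\in\mathbb R^2$. This identification respects products, square roots, inner products and cone membership. It also respects gradients, since those in Proposition 2 have zero second component at such points.

For a unit vector $\omega\in\mathbb R^{n-1}$, the vectors $c_\pm:=\frac12(1,\pm\omega)$ satisfy
$$c_+^2=c_+,\qquad c_-^2=c_-,\qquad c_+\cdot c_-=0 .$$
A combination $\alpha c_++\beta c_-$ lies in $\mathcal K^n$ exactly when $\alpha,\beta\ge0$, and in ${\rm int}(\mathcal K^n)$ exactly when $\alpha,\beta>0$. Choosing $\omega$ with $x_2=\|x_2\|\omega$ gives the *spectral factorization* $x=\lambda_+c_++\lambda_-c_-$, with *spectral values* $\lambda_\pm=x_1\pm\|x_2\|$. We need three standard facts [5, 7].

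**Property 1.**

(a) Every square lies in $\mathcal K^n$. Each $x\in\mathcal K^n$ has exactly one square root in $\mathcal K^n$, namely $x^{1/2}=\sqrt{\lambda_+}\,c_++\sqrt{\lambda_-}\,c_-$.

(b) $L_x$ is positive definite for $x\in{\rm int}(\mathcal K^n)$.

(c) The square root is $C^\infty$ on ${\rm int}(\mathcal K^n)$.

Part (b) holds because $\langle v,L_xv\rangle\ge(x_1-\|x_2\|)\|v\|^2$. Part (c) is the inverse function theorem, since squaring is a bijection of ${\rm int}(\mathcal K^n)$ onto itself with derivative $2L_x$.

**Lemma 1.** *$\phi(x,y)=0$ if and only if $x,y\in\mathcal K^n$ and $\langle x,y\rangle=0$.*

*Proof.* By uniqueness of the square root, $\phi(x,y)=0$ means that $x+y\in\mathcal K^n$ and $x\cdot y=0$.

Suppose this holds. Then $\langle x,y\rangle=0$ and $(x+y)^2=(x-y)^2$. Thus, if $x-y=\lambda_+c_++\lambda_-c_-$, then $x+y=|\lambda_+|c_++|\lambda_-|c_-$. Adding and subtracting gives $x,y\in\mathcal K^n$.

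Conversely, let $x,y\in\mathcal K^n$ and $\langle x,y\rangle=0$. Then $x+y\in\mathcal K^n$ and $\|x_1y_2+y_1x_2\|^2\le2x_1y_1\langle x,y\rangle=0$, so $x\cdot y=0$. ∎

Two vectors in a second-order cone have nonnegative inner product, so (1) holds exactly when it holds in every block. Hence both functions in (3) are merit functions.

## 3. Smoothness of the merit functions

In this section we prove that $\psi_{\rm FB}$ and $\psi_{\rm YF}$ are smooth and compute $\nabla\psi_{\rm FB}$. For $N=1$ we use the notation
$$z:=(x^2+y^2)^{1/2},\qquad \nu:=\|x\|^2+\|y\|^2,\qquad b:=x_1x_2+y_1y_2 .$$
Then $z^2=x^2+y^2=(\nu,2b)$, so that $\|z\|^2=\nu$ and $z_1z_2=b$. Let
$$\Omega:=\{(x,y)\mid x^2+y^2\in{\rm int}(\mathcal K^n)\}=\{(x,y)\mid \nu>2\|b\|\}.$$
Let $\omega:=b/\|b\|$ if $b\ne0$, and let $\omega$ be any unit vector otherwise. Finally, set $c_\pm:=\frac12(1,\pm\omega)$ and
$$p_\pm:=(x_1\omega\pm x_2,\ y_1\omega\pm y_2)\in\mathbb R^{2n-2}.$$
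The following lemma is the key to the proof.

**Lemma 2.** *Let $N=1$. For all $x,y\in\mathbb R^n$,*
$$\|p_\pm\|^2=\nu\pm2\|b\|,\qquad z=\|p_+\|c_++\|p_-\|c_-, \tag{5}$$
$$\psi_{\rm FB}(x,y)=\nu+\langle x,y\rangle-\tfrac12\big\langle(\omega,\omega),\ \|p_+\|p_++\|p_-\|p_-\big\rangle. \tag{6}$$

*Proof.* Expanding gives $\|p_\pm\|^2=\nu\pm2\omega^Tb=\nu\pm2\|b\|$. These are the spectral values of $x^2+y^2$, so Property 1(a) yields (5). Since $\|z\|^2=\nu$,
$$\psi_{\rm FB}(x,y)=\tfrac12\|z-x-y\|^2=\nu+\langle x,y\rangle-\langle z,x+y\rangle .$$
Now substitute (5) and use $\langle c_\pm,x+y\rangle=\frac12\langle(\omega,\omega),p_\pm\rangle$. ∎

We also need an elementary fact about homogeneous functions.

**Lemma 3.** *Let $g:\mathbb R^m\to\mathbb R$ be smooth on $\mathbb R^m\setminus\{0\}$ and satisfy $g(tp)=t^2g(p)$ for all $p$ and all $t\ge0$. Then $g$ is smooth on $\mathbb R^m$ and $\nabla g(0)=0$. In particular, the map $p\mapsto\|p\|p$ is smooth.*

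*Proof.* Both $g$ and $\nabla g$ are bounded on the unit sphere. By scaling, $g(p)=O(\|p\|^2)$ and $\nabla g(p)=O(\|p\|)$. The first bound gives $\nabla g(0)=0$, and the second gives continuity of $\nabla g$ at $0$. For the last claim, apply this to each component. ∎

**Proposition 1.** *For every product $\mathcal K$ of second-order cones, $\psi_{\rm FB}$ and $\psi_{\rm YF}$ are smooth on $\mathbb R^n\times\mathbb R^n$.*

*Proof.* By (3), it suffices to treat $\psi_{\rm FB}$ with $N=1$.

On the open set $\Omega$, $\psi_{\rm FB}$ is $C^\infty$ by Property 1(c). On the open set where $b\neq0$, the vectors $\omega$ and $p_\pm$ are $C^\infty$ functions of $(x,y)$, so $\psi_{\rm FB}$ is smooth by (6) and Lemma 3. These two sets cover everything but the origin, because $b=0$ and $(x,y)\ne(0,0)$ imply $\nu>2\|b\|$. Since $\psi_{\rm FB}(tx,ty)=t^2\psi_{\rm FB}(x,y)$ for $t\ge0$, Lemma 3 covers the origin. ∎

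As the gradient is now known to be continuous, it is enough to differentiate on $\Omega$.

**Proposition 2.** *Let $N=1$, and write $\phi$ for $\phi(x,y)$. Then $\nabla\psi_{\rm FB}(0,0)=0$, and the following hold.*

(a) *If $(x,y)\in\Omega$, then*
$$\nabla_x\psi_{\rm FB}(x,y)=(L_xL_z^{-1}-I)\phi,\qquad \nabla_y\psi_{\rm FB}(x,y)=(L_yL_z^{-1}-I)\phi. \tag{7}$$

(b) *If $(x,y)\notin\Omega$ and $(x,y)\neq(0,0)$, then $r:=\sqrt{x_1^2+y_1^2}>0$ and*
$$\nabla_x\psi_{\rm FB}(x,y)=\Big(\frac{x_1}r-1\Big)\phi,\qquad \nabla_y\psi_{\rm FB}(x,y)=\Big(\frac{y_1}r-1\Big)\phi. \tag{8}$$

(c) *$\Omega$ is dense in $\mathbb R^n\times\mathbb R^n$.*

*Proof.* The value at the origin comes from Lemma 3.

(a) Differentiating $z^2=x^2+y^2$ in a direction $(h,k)$ gives $L_zz'=L_xh+L_yk$. The derivative of $\psi_{\rm FB}$ in this direction is therefore $\langle\phi,\ L_z^{-1}(L_xh+L_yk)-h-k\rangle$. Since $L_x,L_y,L_z$ are symmetric, this is (7).

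(b) By (5), $p_-=0$. Hence $x=2x_1c_+$ and $y=2y_1c_+$, and so $r>0$. For $t\ge0$, put $x(t):=x+tc_-$. Then
$$z(t):=(x(t)^2+y^2)^{1/2}=2rc_++tc_-,\qquad \phi(x(t),y)=2(r-x_1-y_1)c_+=\phi .$$
For $t>0$ the point $(x(t),y)$ lies in $\Omega$. Moreover, $c_+$ is an eigenvector of $L_{x(t)}$, $L_y$, $L_{z(t)}$ with eigenvalues $2x_1$, $2y_1$, $2r$. By (7), the partial gradients at $(x(t),y)$ equal the right-hand sides of (8) for every $t>0$. Let $t\downarrow0$ and use Proposition 1.

(c) The path in (b) shows that the closure of $\Omega$ contains every nonzero point. Being closed, it also contains the origin. ∎

For general $N$, these formulas apply block by block. The next result, due to Chen, Sun and Sun [2], is not needed later. We include it because the same argument gives it.

**Corollary 1.** *$\nabla\psi_{\rm FB}$ is globally Lipschitz continuous.*

*Proof.* Suppose that, in Lemma 3, $\nabla g$ is also locally Lipschitz away from $0$. By compactness, some constant $C$ bounds both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ on the unit sphere. For unit vectors $u,v$ and $s\ge t\ge0$,
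$$\|\nabla g(su)-\nabla g(tv)\|\le C(s-t)+Ct\|u-v\|\le2C\|su-tv\|,$$
because $\|su-tv\|^2=(s-t)^2+st\|u-v\|^2$. So $\nabla g$ is globally Lipschitz.

Applied to the components of $p\mapsto\|p\|p$, this shows that this map has a Lipschitz derivative. For $N=1$, it follows that $\nabla\psi_{\rm FB}$ is locally Lipschitz on both open sets in the proof of Proposition 1. Now take $g=\psi_{\rm FB}$. The case of general $N$ follows block by block. ∎

## 4. Stationary points under column monotonicity

In this section we show that, under (4), the function (2) has no stationary points other than the solutions of SOCCP. We begin with an inequality from [7].

**Lemma 4.** *Let $N=1$ and $(x,y)\in\Omega$. Then $\|x\cdot w\|^2+\|y\cdot w\|^2\le\|z\cdot w\|^2$ for every $w\in\mathbb R^n$.*

*Proof.* Fix $w$, and let $q(u):=\|w_2\|^2\|u\|^2-(w_2^Tu)^2$. This is a positive semidefinite quadratic form on $\mathbb R^{n-1}$. Expanding both sides shows that
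$$\|v\cdot w\|^2=\langle v^2,w^2\rangle-q(v_2)\qquad\text{for all } v\in\mathbb R^n .$$
Since $z^2=x^2+y^2$, the claim is equivalent to $q(z_2)\le q(x_2)+q(y_2)$. By (5),
$$z_1=\tfrac12(\|p_+\|+\|p_-\|)\ge\tfrac12\|p_++p_-\|=\sqrt{x_1^2+y_1^2}.$$
The triangle inequality for the seminorm $\sqrt q$ and the Cauchy-Schwarz inequality now give
$$z_1^2\,q(z_2)=q(x_1x_2+y_1y_2)\le(x_1^2+y_1^2)\big(q(x_2)+q(y_2)\big)\le z_1^2\big(q(x_2)+q(y_2)\big).$$
Divide by $z_1^2>0$. ∎

The next lemma strengthens [3, Lemma 6]. Its conclusion (11), unlike a strict inequality, is preserved under limits. This is why only $\Omega$ has to be examined.

**Lemma 5.** *Let $\mathcal K$ be any product of second-order cones, and let $x,y\in\mathbb R^n$. With all functions evaluated at $(x,y)$, we have*
$$\langle x,\nabla_x\psi_{\rm FB}\rangle+\langle y,\nabla_y\psi_{\rm FB}\rangle=2\psi_{\rm FB}, \tag{9}$$
$$\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle\ge0,\quad\text{with equality if and only if }\psi_{\rm FB}=0, \tag{10}$$
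$$(\|x\|^2+\|y\|^2)\,\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle\ge2\psi_{\rm FB}^2. \tag{11}$$

*Proof.* Equation (9) is Euler's identity for a function that is positively homogeneous of degree two. The gradient vanishes wherever $\psi_{\rm FB}=0$, since such points are minimizers, and the origin is one of them. Hence (10) follows from (11).

*Case (1): $N=1$.* By Propositions 1 and 2(c), it suffices to prove (11) on $\Omega$. Let $w:=L_z^{-1}\phi$ and
$$X:=x\cdot w,\qquad Y:=y\cdot w,\qquad Z:=z\cdot w=\phi .$$
By (7), the partial gradients are $X-Z$ and $Y-Z$. Since $Z-X-Y=\phi\cdot w$, Lemma 4 gives
$$2\langle X-Z,\,Y-Z\rangle=\|Z-X-Y\|^2+\|Z\|^2-\|X\|^2-\|Y\|^2\ \ge\ \|\phi\cdot w\|^2 .$$
On the other hand, the symmetry of $L_w$ gives
$$2\psi_{\rm FB}=\langle\phi,\ z\cdot w\rangle=\langle\phi\cdot w,\ z\rangle\le\sqrt\nu\,\|\phi\cdot w\| .$$
Squaring the second inequality and combining it with the first proves (11).

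*Case (2): $N>1$.* Let $\nu_i$, $\gamma_i$, $\psi_i$ be the values of $\nu$, $\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle$, $\psi_{\rm FB}$ for the $i$th block. By Case (1), $\gamma_i\ge0$ and $\nu_i\gamma_i\ge2\psi_i^2$. The Cauchy-Schwarz inequality yields
$$\Big(\sum_i\nu_i\Big)\Big(\sum_i\gamma_i\Big)\ge\Big(\sum_i\sqrt{\nu_i\gamma_i}\Big)^2\ge2\Big(\sum_i\psi_i\Big)^2. \qquad ∎$$

We can now treat both merit functions together.

**Proposition 3.** *Let $\mathcal K$ be any product of second-order cones, and let $F,G:\mathbb R^n\to\mathbb R^n$ be differentiable and satisfy (4). Let $\psi$ be $\psi_{\rm FB}$ or $\psi_{\rm YF}$, and let $f$ be given by (2). Then the following hold for every $\zeta\in\mathbb R^n$.*

(a) *$\nabla f(\zeta)=0$ if and only if $f(\zeta)=0$, that is, if and only if $\zeta$ solves SOCCP.*

(b) *If $\nabla f(\zeta)\ne0$ and $\nabla G(\zeta)$ is invertible, then $\langle d,\nabla f(\zeta)\rangle<0$, where*
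$$d:=-(\nabla G(\zeta)^{-1})^T\,\nabla_x\psi(F(\zeta),G(\zeta)).$$

*Proof.* If $f(\zeta)=0$, then $\zeta$ minimizes $f$, so $\nabla f(\zeta)=0$. It remains to show that $f(\zeta)>0$ implies $\nabla f(\zeta)\neq0$ and, when $\nabla G(\zeta)$ is invertible, $\langle d,\nabla f(\zeta)\rangle<0$.

Suppose $f(\zeta)>0$, and put $x:=F(\zeta)$, $y:=G(\zeta)$. Then (1) fails, so $\psi_{\rm FB}(x,y)>0$. Let $\alpha:=0$ if $\psi=\psi_{\rm FB}$, and $\alpha:=\psi_0'(\langle x,y\rangle)$ if $\psi=\psi_{\rm YF}$. In both cases $\alpha\ge0$ and $\alpha\langle x,y\rangle\ge0$. The partial gradients of $\psi$ at $(x,y)$ are
$$u:=\alpha y+\nabla_x\psi_{\rm FB},\qquad v:=\alpha x+\nabla_y\psi_{\rm FB}.$$
By (9) and (10),
$$\langle u,v\rangle=\alpha^2\langle x,y\rangle+2\alpha\psi_{\rm FB}+\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle>0 .$$

The chain rule gives $\nabla f(\zeta)=\nabla F(\zeta)u+\nabla G(\zeta)v$. If this vanished, then (4) applied to $u$ and $-v$ would give $\langle u,v\rangle\le0$. So $\nabla f(\zeta)\ne0$.

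If $\nabla G(\zeta)$ is invertible, let $\bar v:=\nabla G(\zeta)^{-1}\nabla F(\zeta)u$. Then $\langle u,\bar v\rangle\ge0$ by (4), and hence
$$\langle d,\nabla f(\zeta)\rangle=-\langle u,\bar v\rangle-\langle u,v\rangle<0. \qquad ∎$$

## 5. Conclusions and remarks

We have reproved the reformulation of SOCCP given by Chen and Tseng. The functions $\psi_{\rm FB}$ and $\psi_{\rm YF}$ are smooth merit functions, the gradient of $\psi_{\rm FB}$ is given by (7) and (8), and under (4) the stationary points of (2) are exactly the solutions. Smoothness rests on the identity (6), and the result on stationary points rests on the inequality (11).

The constant $2$ in (11) cannot be increased. When $N=1$ and $x_2=y_2=0$, both inequalities in Case (1) of the proof are equalities.

We have not revisited the error bounds and level-set results of [3, Section 5]. The identity (6) also relies on there being only two spectral values, so our argument does not replace the proofs in [9–12] for semidefinite or general symmetric cones.
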